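# Tight Bounds for Dichotomic Search with Fail-Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dichotomic search over $n$ objective values when each trial has a fixed but unknown cost and may be aborted at a fail-limit. The time to reach a given solution quality is compared with the cost of the hardest single trial for that quality or a worse one. We show that the best possible ratio is $\log_2 n+(2+o(1))\sqrt{\log_2 n}$ for deterministic protocols and $\log_2 n+(\sqrt2+o(1))\sqrt{\log_2 n}$ for randomized ones. In contrast, the strategy of Streeter and Smith with any fixed growth factor has a leading constant above 3, however its search is skewed. For proving optimality under unimodal costs, we show that the best deterministic competitive ratio is $\log_2 n+\Theta(\sqrt{\log n})$.

## 1 Introduction

A feasibility solver can be turned into an optimizer by repeatedly asking whether there is a solution of value at most $x$. If all such trials cost the same, bisection is the right protocol. In Constraint Programming, however, trials tend to become harder as $x$ approaches the optimum, and refutations may be out of reach.

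Sellmann and Kadioglu [10] model this by charging $c$ times more for a negative trial than for a positive one. They show that it is then asymptotically optimal to split the interval at the fraction $a$ with $a^c+a=1$. They also point out that real costs are neither two-valued nor known. They therefore use their rule inside the strategy of Streeter and Smith [11], which aborts trials at a fail-limit and raises the limit when no more progress is possible. In their experiments, skewing improves upper bounds faster. This leaves open how much skewing can gain under fail-limits, and how much any protocol can gain.

Suppose that we minimize over $[0,100]$, that bounds from 50 upwards take 1000 fails, and that bounds from 20 to 49 take 8000. A search with limit 1000 spends about seven trials on locating 50. This work is useless for reaching 20, as one early trial with limit 8000 could have revealed. But if all bounds below 50 had been hopeless, that trial would itself have been wasted. We show that this conflict determines the price of not knowing the costs.

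Let $L=\log n$, where logarithms are binary. Bisection with doubling limits loses a factor of about $4L$ against a single trial. Streeter and Smith [11] established that a logarithmic factor is the right order, and the factor 4 reappears in the budgeted search of Helmert et al. [5]. Other work on non-uniform costs, such as [6, 7], assumes that the cost function is known. We are not aware of an earlier result that determines even the leading constant.

In this paper we determine the first two terms, for solvers whose cost on each trial is fixed. For improving upper bounds, the optimal ratio is $L+2\sqrt L$ for deterministic protocols and $L+\sqrt{2L}$ for randomized ones, both up to $O(L^{1/3}\log^2L)$. Skewing the Streeter-Smith strategy cannot bring the leading constant down to 3. For proving optimality, which is the measure used in [11], the optimal deterministic ratio on unimodal costs is $L+\Theta(\sqrt L)$.

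## 2 Binary Search with Fail-Limits

We use the query model of [11].

**Definition 1.** *An instance consists of an optimum $y\in\{1,\dots,n\}$ and costs $\tau:\{1,\dots,n\}\to[1,\infty]$. A trial $\langle x,T\rangle$ with a finite limit $T$ takes time $\min\{T,\tau(x)\}$. It times out if $\tau(x)>T$. Otherwise it is positive for $x\ge y$ and negative for $x<y$. A protocol knows $n$ and sees the outcome and duration of each trial.*

*A value $v$ is reached once a positive trial at some $x\le v$ has ended. Let $\bar\tau(v)=\max_{x\ge v}\tau(x)$. A protocol has anytime ratio at most $R$ if, on every instance, it reaches each $v\ge y$ with $\bar\tau(v)<\infty$ within time $R\,\bar\tau(v)$. For randomized protocols we take the expected time on a fixed instance.*

In the easy–hard–less-hard pattern of [10], $\tau$ is non-increasing on the feasible values. Then $\bar\tau(v)=\tau(v)$, which is exactly the time needed by a protocol that knows the instance.

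Our lower bounds use only instances of this kind. Given $J$, let $N=\lfloor n/J\rfloor$, and let $I_1,\dots,I_J$ be consecutive blocks of $N$ values, numbered from the top. Take heights $1\le t_1<\dots<t_j$ and thresholds $v_i\in I_i$, and let $v_0=n+1$. The *staircase* $\tau_j$ has optimum $v_j$ and costs

$$\tau_j(x)=t_i\quad\text{for } v_i\le x<v_{i-1},\qquad \tau_j(x)=\infty\quad\text{for } x<v_j .$$

Call a deterministic protocol *staged with factor* $c>1$ if it behaves as follows on staircases. All trials of stage $j$ have the limit $T_j=c^{j-1}T_1$, where $T_1\ge1$, and the stage ends only after the largest unreached value has timed out under this limit. The Streeter-Smith strategy is staged, whatever rule selects its balance. For such protocols the equation of [10] yields a lower bound.

**Theorem 1.** *Fix $c>1$, and let $a\in(0,1)$ satisfy $a^c+a=1$. Every staged protocol with factor $c$ has anytime ratio at least $(F(c)-o(1))L$, where*

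$$F(c)=\frac{c}{c-1}+\frac1{\log(1/a)}>3 .$$

*Proof.* Fix $J\ge2$ and $0<\eta<c-1$. Use the heights $t_j=T_j$ for $j<J$ and $t_J=(1+\eta)T_{J-1}$. Stage $j$ must make a trial at $v_j$, and its course does not depend on later thresholds. Its trials in $I_j$ form a binary search tree for $v_j$. For $j<J$ we can therefore choose $v_j$ so that the stage takes time at least $T_j\log N$.

In stage $J$, measured in units of $T_{J-1}$, a positive trial in $I_J$ costs at least 1 and a timeout costs $c$. We use the usual count for lopsided trees [6]. For $C\ge-c$, a binary tree with edge lengths 1 and $c$ has at most $a^{-C-c}-1$ nodes within distance $C$ of its root. This is trivial for $C<0$, and it follows by induction from $a+a^c=1$. So some $v_J$ requires at least $\log N/\log(1/a)-c$ units. The ratio for $v_J$ is at least

$$\frac1{1+\eta}\left[\left(\sum_{i=0}^{J-2}c^{-i}+\frac1{\log(1/a)}\right)\log N-c\right].$$

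Let $n\to\infty$, and then $J\to\infty$ and $\eta\to0$.

The first summand of $F$ decreases with $c$. The second increases from 1, and it exceeds $1.4,\ 1.6,\ 1.8,\ 2$ at $c=2,\ 2.5,\ 3,\ 4$. This gives $F>3$ on each of the five resulting intervals. $\square$

Numerically, the minimum of $F$ is about $3.29$, near $c=2.65$. We now turn to arbitrary protocols.

**Theorem 2.** *Every deterministic protocol has anytime ratio at least $L+2\sqrt L-O(\log L)$. Every randomized protocol has anytime ratio at least $L+\sqrt{2L}-O(\log L)$. Both bounds hold for reaching the optimum of a staircase, and even if aborted trials can be resumed.*

*Proof.* With resumption, a trial $\langle x,T\rangle$ raises the total time *invested* in $x$ to $\min\{T,\tau(x)\}$. This can only help the protocol. Assume that its ratio $R$ is finite, and let

$$J=\lceil L\rceil,\qquad q=\lfloor\log(N/L)\rfloor=L-O(\log L).$$

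We construct $\tau_1,\dots,\tau_J$ in turn, starting with $t_1=1$. *Run $j$* is the run on $\tau_j$ until $v_j$ is reached. Let $s_j$ be its duration. Let $Q_j$ be the number of values in $I_j$ in which it invests at least $t_j$. Let $g_jt_j$ be its largest investment in any single value. Then $g_j\ge1$.

*Choice of $v_j$.* Fix the coins and the earlier thresholds. A trial gives new information on $v_j$ only when the investment in a value of $I_j$ attains $t_j$ for the first time. Such a trial has two possible outcomes, and the run ends with such a trial at $v_j$. Hence fewer than $2^q\le N/L$ choices of $v_j$ give $Q_j\le q$. For a deterministic protocol, we choose $v_j$ with $Q_j>q$. For a randomized one, we draw $v_j$ uniformly from $I_j$. In both cases, with probabilities taken over coins and thresholds,

$$\Pr[Q_j\le q]\le 1/L.\tag{1}$$

*Choice of $t_{j+1}$.* Let $\gamma_j$ be an integer $\gamma\ge2$ that maximizes $\Pr[g_j<\gamma]/\gamma$, and let $\mu_j>0$ be the maximum. Set $t_{j+1}=\gamma_jt_j$. The heights are thus not random.

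For a deterministic protocol, the choice $\gamma=\lfloor g_j\rfloor+1$ shows that $g_j\ge1/\mu_j-1$. For a randomized one,

$$E[g_j]\ge\sum_{\gamma\ge1}\Pr[g_j\ge\gamma]\ge\sum_{\gamma\ge1}\max\{0,1-\mu_j\gamma\}\ge\frac1{2\mu_j}-1 .$$

With $\kappa=1$ and $\kappa=\frac12$, respectively, we have

$$E[g_j]\ge\kappa/\mu_j-1.\tag{2}$$

*Duration of run $j\ge2$.* The run invests at least $(Q_j-1+g_j)t_j$ outside $I_{j-1}$. This is clear if $g_j=1$. If $g_j>1$, the largest investment goes to a value of infinite cost, which is not in $I_{j-1}$, and at least $Q_j-1$ other values in $I_j$ receive at least $t_j$ each.

The instances $\tau_{j-1}$ and $\tau_j$ differ only at values where both costs are at least $t_j$. If $g_{j-1}<\gamma_{j-1}$, run $j-1$ invests less than $t_j$ in every value. In that event run $j$ begins with the whole of run $j-1$, and so it invests at least $Q_{j-1}t_{j-1}$ inside $I_{j-1}$. Therefore

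$$\frac{s_j}{t_j}\ge Q_j-1+g_j+\frac{Q_{j-1}}{\gamma_{j-1}}\,\mathbf 1[g_{j-1}<\gamma_{j-1}] .$$

The expectation of the left side is at most $R$. By (1) and $q\le L$, we have $E[Q_j]\ge q-1$, and the last term has expectation at least $q\mu_{j-1}-1$. With (2),

$$R\ge q-4+\kappa/\mu_j+q\mu_{j-1}.$$

We sum over $j=2,\dots,J$ and use $\kappa/\mu_j+q\mu_j\ge2\sqrt{\kappa q}$. This yields

$$R\ge q-4+\frac{J-2}{J-1}\,2\sqrt{\kappa q}=L+2\sqrt{\kappa L}-O(\log L).\qquad\square$$

## 3 Guarded Dichotomic Search for Constrained Optimization

We now show that both constants in Theorem 2 are correct. In this section $L=\lceil\log n\rceil$, and $n$ is sufficiently large. Our protocols treat negative trials as timeouts. We may thus assume that $\tau(x)=\infty$ for $x<y$, which can only increase running times.

The protocols maintain an estimate $t$ of the current difficulty, called the *level*. A level is *safe* if $t\le\bar\tau(v)$ for every unreached $v$. Our aim is to bound the elapsed time in terms of a safe level.

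### 3.1 The Backtracking Strategy

To obtain the leading constant 1, we keep most limits barely above the level. A small rise of the level then invalidates recent timeouts, and the search has to back up. Backing up in a search tree is a standard device in noisy search [3] and in finding extrema with unary predicates [4]. Batches of cheap halvings, verified by a more expensive test, appear in [9].

We verify without extra trials, by occasionally giving an ordinary bisection trial a larger limit. The surcharges follow a power-of-two pattern like the restart sequence of Luby, Sinclair and Zuckerman [8].

Let $P$ be a set of at most $2^\ell$ values, where $\ell\ge2$, and let $0<\varepsilon\le1$. Put $m=\lceil\log\ell\rceil+1$ and $M=2^m-1$, and let $D$ be minimal with $M^D>2^\ell$. Since $M\ge3$ and $m-\log M\le2^{1-m}\le1/\ell$, we have

$$D\le\ell,\qquad mD\le\ell+m+1.\tag{3}$$

Pad $P$ from below to $M^D$ elements, using dummies of infinite cost. Arrange the elements in order as the leaves of a complete $M$-ary tree, and identify each node with its set of leaves. Let $h_r$ be the largest power of two that divides $r$ and is at most $D$.

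> **Query strategy $BS(P,\ell,\varepsilon,t_0)$**
>
> 1. Set $t\leftarrow t_0$ and $r\leftarrow0$. Put the root on a stack, with bound $b(\text{root})=\infty$.
> 2. Repeat the following *step*, where $I$ is the top node.
>    - **(a)** If $I$ is a leaf, set $t'\leftarrow(1+\varepsilon)b(I)$.
>    - **(b)** Otherwise, bisect with $m$ trials over the minima of the $M$ children of $I$, moving down after a positive trial and up after a timeout. A reached value counts as positive and takes no time. Use the limit $(1+\varepsilon)(1+\varepsilon h_{r+1})t$ up to and including the first timeout, and $(1+\varepsilon)^2t$ afterwards. Let $t'$ be the maximum of $t$ and the durations of the positive trials.
>      - **i.** If there was a timeout, the step is a *descent*. Set $r\leftarrow r+1$. Raise every bound on the stack to at least $(1+\varepsilon h_r)t$. Push the child whose minimum timed out last, with bound $(1+\varepsilon)t$.
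>      - **ii.** If there was none, set $t'\leftarrow\max\{t',(1+\varepsilon)b(I)\}$.
>    - **(c)** Set $t\leftarrow t'$. Pop nodes while the top bound is less than $t$.
>
> **Algorithm 1:** Backtracking Search

Case ii never occurs at the root, whose minimum is a dummy. Between steps, the following invariants hold by induction.

- **(I1)** All elements of $P$ that are larger than those of a stack node are reached.
- **(I2)** Every stack node $I$ other than the root contains an $x$ with $\tau(x)>(1+\varepsilon)b(I)$.
- **(I3)** The bounds are non-increasing from the root to the top, and all are at least $t$.

Case (b) preserves safety. The duration of a positive trial is safe, and in case ii all of $I$ is reached, so that (I2) applies. By (I2), case (a) at a leaf $\{x\}$ preserves safety whenever all values above $x$ are reached. By (I3), every step that is not a descent multiplies the level by at least $1+\varepsilon$.

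**Lemma 1.** *Let $e=9(\varepsilon\ell+m)$ and $B=14m^2/\varepsilon$. The limits used in a step that begins at level $t$ add up to at most $et$. Between steps, at level $t$, the total time used is at most*

$$(\ell+e)\,t+B\,(t-t_0).$$

*This remains true if larger values of $t'$ are chosen in case (a).*

*Proof.* The limits of a step add up to at most $2m(1+\varepsilon D)t$, which is at most $et$ by (3).

Let $t_r$ be the level at the start of the $r$-th descent, and let $S=\sum_{r\ge1}t_r$. We first show that

$$S\le Dt+\frac{2m}\varepsilon(t-t_0).\tag{4}$$

Descents whose node is still on the stack contribute at most $Dt$. To account for the others, whenever (c) raises the level by an amount $d$, we charge $d\,t_r/(b-t_r)$ to each non-root node on the stack. Here $r$ is the descent that pushed the node, and $b$ is its current bound. Bounds only grow, and a node is popped only when the level has risen from $t_r$ beyond its final bound. So a popped node has been charged at least $t_r$.

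Suppose that a node has $w\ge1$ nodes above it on the stack. Then it was present during the descents $r+1,\dots,r+w$. One of these indices is divisible by the largest power of two not exceeding $w$, and this power is at least $(w+1)/2$. Hence

$$b-t_r\ge\varepsilon t_r(w+1)/2,$$

which also holds for $w=0$. A rise by $d$ thus causes total charges of at most

$$\frac{2d}\varepsilon\sum_{w=0}^{D-1}\frac1{w+1}\le\frac{2md}\varepsilon .$$

This proves (4).

Next, fix a power $2^j\le D$. For each descent $r$ divisible by $2^j$, except the last one, we have $2^jt_r\le t_r+\dots+t_{r+2^j-1}$. For the last one, $2^jt_r\le2^jt$. Summing over the at most $m$ powers gives

$$\sum_r h_rt_r\le mS+2Dt.\tag{5}$$

The $r$-th descent takes time at most $(1+3\varepsilon)mt_r+2\varepsilon h_rt_r+m(t'-t_r)$. Any other step takes at most $mt'$, which is at most $2m/\varepsilon$ times the rise of the level in that step. By (5), the total time is at most

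$$(1+5\varepsilon)mS+4\varepsilon Dt+\frac{2m}\varepsilon(t-t_0).$$

Now insert (4) and (3). The coefficient of $t$ is at most $\ell+9\varepsilon\ell+6(m+1)\le\ell+e$. The coefficient of $t-t_0$ is at most $(12m^2+2m)/\varepsilon\le B$. $\square$

### 3.2 Guarding the Search

A single backtracking search with $\varepsilon\approx\log L/\sqrt L$ already has ratio $L+O(\sqrt L\log L)$. To match Theorem 2, we first locate a promising cell by a coarse search. Before refining it, we make one long trial, a *guard*, to test whether the whole cell can be skipped. The limit of the guard plays the role of a bid in online bidding [1, 2], and it likewise benefits from randomization.

We use two settings of the guard parameters:

- *Deterministic:* $\lambda=\Lambda=\sqrt L$.
- *Randomized:* $\Lambda=\sqrt{2L}$, and $\lambda$ is drawn once, uniformly from $[L^{1/3},\Lambda]$.

In both settings, let

$$k=\lceil L^{2/3}\rceil,\qquad \delta=\frac{4\Lambda}k,\qquad \varepsilon_1=L^{-1/3},\qquad \varepsilon_2=\frac{28(\lceil\log L\rceil+1)^2}k .$$

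Cut $\{1,\dots,n\}$ into at most $2^k$ *cells*, each consisting of at most $2^{L-k}$ consecutive values.

> **Query strategy $GS(\lambda,\Lambda)$**
>
> While some value is unreached, run the *coarse search* $BS(\text{cell minima},k,\varepsilon_1,1)$. Whenever it enters case (a), at a leaf $\{z\}$ and level $t_c$, interrupt it for the following *excursion*, which ends as soon as $z$ is reached.
>
> 1. Set $g\leftarrow t_c$ and execute the guard $\langle z,\lambda g\rangle$.
> 2. Run the *fine search* $BS(\text{cell of }z,L-k,\varepsilon_2,t_c)$. After each of its steps, if its level $t$ exceeds $(1+\delta)g$, set $g\leftarrow t$ and execute the guard $\langle z,\Lambda g\rangle$.
>
> Then complete the coarse step with $t'=\max\{(1+\varepsilon_1)b(\{z\}),\tau(z)\}$.
>
> **Algorithm 2:** Guarded Search

When an excursion begins, $z$ has just timed out and is unreached. The excursion therefore ends with a positive trial at $z$, which reveals $\tau(z)$. It reaches no other cell minimum, so the course of the coarse search does not depend on $\lambda$.

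All levels are safe. By (I1), all values above the cell are reached when an excursion begins. Again by (I1), a leaf processed by the fine search is not a dummy, and all values above it are reached. The coarse search completes case (a) only after reaching $z$.

Let $e_1,B_1$ and $e_2,B_2$ be the quantities of Lemma 1 for the coarse and the fine search. Then $e_1,B_1,e_2=O(L^{1/3}\log^2L)$ and $B_2\le k/2$.

Consider an excursion at fine level $t$. Since $g$ grows by factors above $1+\delta$, the limits of all guards after the first, including one that is now due, add up to at most

$$\Lambda(1+1/\delta)(t-t_c)\le\tfrac k2(t-t_c).$$

By Lemma 1, the time of the excursion up to the end of a guard or a fine step begun at level $t$ is at most

$$\lambda t_c+k(t-t_c)+(L-k+2e_2)t=(\lambda-k)t_c+(L+2e_2)t.\tag{6}$$

The next lemma bounds the work spent on cells that do not contain the target.

**Lemma 2.** *Let $\bar\tau(v)<\infty$. In both settings, the excursions at cell minima $z>v$ take total expected time at most $(L/\Lambda+O(L^{1/3}))\,\bar\tau(v)$.*

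*Proof.* Let these minima be $z_1>z_2>\cdots$, and let $t_i$ and $t_i'$ be the coarse levels before and after the $i$-th of them. None of these numbers is random. We have

$$\max\{\tau(z_i),(1+\varepsilon_1)t_i\}\le t_i'\le\bar\tau(v),\qquad t_i'\le t_{i+1}.$$

Hence $\sum_i\tau(z_i)\le(1+1/\varepsilon_1)\bar\tau(v)=O(L^{1/3})\bar\tau(v)$.

Let $g_i$ be the value of $g$ at the last guard of excursion $i$ that times out, and let $g_i=0$ if there is none. The last fine step, if any, begins at a level of at most $(1+\delta)g_i$. It is followed by at most one guard, which is positive. By (6) and $\lambda\le k$, the excursion takes time at most

$$(L+2e_2)(1+\delta)g_i+\tau(z_i).$$

We claim that $E[g_i]\le\tau(z_i)/\Lambda$. If $\tau(z_i)>\Lambda t_i$, then $\Lambda g_i<\tau(z_i)$, whichever guard is the last to time out. Otherwise only the first guard can time out, and it has $g=t_i$. This happens with probability

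$$\Pr[\lambda<\tau(z_i)/t_i]\le\frac{\tau(z_i)}{\Lambda t_i},$$

which proves the claim.

Finally, $g_i=0$ unless $\tau(z_i)>L^{1/3}t_i$. Along the indices with this property, $\tau(z_i)$ grows by factors above $L^{1/3}$ and stays at most $\bar\tau(v)$. Thus

$$\sum_iE[g_i]\le\frac{\bar\tau(v)}{\Lambda(1-L^{-1/3})}.$$

The lemma follows because $\delta$ and $e_2/L$ are $O(L^{-1/6})$, while $L/\Lambda=O(\sqrt L)$. $\square$

**Theorem 3.** *Guarded search has anytime ratio at most $L+2\sqrt L+O(L^{1/3}\log^2L)$ in the deterministic setting, and at most $L+\sqrt{2L}+O(L^{1/3}\log^2L)$ in the randomized setting. It never resumes a trial. Until $v$ is reached, all its limits are $O(\sqrt L)\,\bar\tau(v)$.*

*Proof.* Consider a step or guard that begins while $v$ is unreached. By safety, the current levels are at most $\bar\tau(v)$. With Lemma 1, this gives the claim on limits.

We bound the time up to the end of this step or guard, leaving out the completed excursions. Outside an excursion, it is at most $(k+2e_1+B_1)t_c$ by Lemma 1. Inside one, Lemma 1 and (6) bound it by

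$$(k+e_1+B_1)t_c+(\lambda-k)t_c+(L+2e_2)t .$$

In both cases it is at most $(L+\lambda+O(L^{1/3}\log^2L))\bar\tau(v)$. Each step takes at least unit time or raises a level by a fixed factor, so $v$ is reached after finitely many steps.

All excursions completed earlier have $z>v$. Adding the bound of Lemma 2 gives the ratio

$$L+E[\lambda]+L/\Lambda+O(L^{1/3}\log^2L).$$

In the deterministic setting, $E[\lambda]+L/\Lambda=2\sqrt L$. In the randomized setting, it equals $\Lambda/2+L/\Lambda+L^{1/3}/2=\sqrt{2L}+L^{1/3}/2$. $\square$

Theorems 2 and 3 together give the main result.

**Corollary 1.** *The optimal anytime ratio is $\log n+(2+o(1))\sqrt{\log n}$ for deterministic protocols and $\log n+(\sqrt2+o(1))\sqrt{\log n}$ for randomized protocols. This holds with or without resumption, and also when costs are restricted to be non-increasing.*

## 4 Proving Optimality

For $y\ge2$, a protocol has proved optimality once it has completed trials at both $y$ and $y-1$. Its *competitive ratio* is the time this takes, divided by $\tau(y)+\tau(y-1)$, which we assume to be finite. The *stretch* of an instance is the least $\Delta$ such that

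$$\min\Big\{\max_{x'\le x}\tau(x'),\ \max_{x'\ge x}\tau(x')\Big\}\le\Delta\,\tau(x)\quad\text{for all }x .$$

Unimodal costs have stretch 1. Streeter and Smith [11] obtain the ratio $O(\Delta L)$.

**Theorem 4.** *There is a deterministic protocol with competitive ratio at most $\Delta(L+O(\sqrt L))$ on every instance of stretch $\Delta$. Every deterministic protocol has competitive ratio at least $L+\sqrt{2L}-O(\log L)$ on some unimodal instance.*

*Proof.* Let $A=\max_{x\ge y}\tau(x)$ and $A'=\max_{x<y}\tau(x)$. The definition of stretch, applied at $y$ and at $y-1$, gives

$$2\min\{A,A'\}\le\Delta(\tau(y)+\tau(y-1)).$$

Run two independent copies of deterministic guarded search, each with its own clock. The second copy is mirrored: it reverses the order of the values and exchanges positive and negative outcomes. By Theorem 3, there is an $R'=L+O(\sqrt L)$ with $R'\ge L$ such that, until the first copy has completed a trial at $y$, its clock plus its next limit is at most $R'A$. The same holds for the second copy with $y-1$ and $A'$.

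For $j=0,1,\dots$, let $s_j=(1+L^{-1/2})^j$. In epoch $j$, advance each copy as long as its clock plus its next limit is at most $s_j$. Then make up to two extra trials with limit $2s_j/L$: one just below the smallest value found positive, and one just above the largest value found negative. Optimality is proved at the latest in the first epoch with

$$s_j\ge s^*:=\max\Big\{R'\min\{A,A'\},\ \tfrac L2\max\{\tau(y),\tau(y-1)\}\Big\}.$$

The time used by then is at most

$$2s_j+\frac4L\sum_{i\le j}s_i\le2s^*\big(1+O(L^{-1/2})\big).$$

Since $2s^*\le R'\Delta(\tau(y)+\tau(y-1))$, the upper bound follows.

For the lower bound, suppose that a protocol has ratio at most $C$ on all unimodal instances. Let $J=\lceil L\rceil$ and $N=\lfloor(n-1)/(2J)\rfloor$. Besides the blocks $I_i$, take blocks $I_i'$ numbered from the bottom, with thresholds $w_i\in I_i'$ and $w_0=0$. Let $\tau_j(x)=t_i$ if $v_i\le x<v_{i-1}$ or $w_{i-1}<x\le w_i$, and let $\tau_j(x)=\infty$ for $w_j<x<v_j$. These costs are unimodal. Place the optimum at a fixed value outside all blocks. Run $j$ now ends when trials at both $v_j$ and $w_j$ have been completed.

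Moving the optimum to $v_j+1$ changes only the answer at $v_j$. Moving it to $w_j$ changes only the answer at $w_j$. In either case the affected trial becomes necessary for the proof of optimality, and the two necessary trials together cost at most $2t_j$. Apply this to the threshold that is completed last, or to one that is never completed. It follows that run $j$ ends within time $2Ct_j$.

Let $Q_j$ now count values in $I_j\cup I_j'$. The outcomes of run $j$ determine the pair $(v_j,w_j)$, for which there are $N^2$ choices. So some pair forces $Q_j>q$, where $q=\lfloor2\log N\rfloor=2L-O(\log L)$. The rest of the deterministic proof of Theorem 2 applies with $I_j\cup I_j'$ in place of $I_j$ and $2C$ in place of $R$. It gives $2C\ge q+2\sqrt q-O(1)$, as claimed. $\square$

## 5 Conclusions

For solvers with fixed but unknown trial costs, we determined the optimal anytime ratio of dichotomic search up to $o(\sqrt{\log n})$, with and without randomization. Skewing the trial points within geometrically growing stages leaves a factor of more than three above the optimum. This factor disappears when the fail-limit varies from trial to trial.

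Our protocols are asymptotic. Their lower-order terms are large for realistic intervals, and we make no claim about their practical performance. For proofs of optimality, the constant in front of $\sqrt{\log n}$ and the effect of randomization remain open.
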